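# How Large Can the Kernel Ball Be in Kullback-Leibler Divergence Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel KL divergence estimator (KKLE) maximizes the empirical Donsker-Varadhan objective over a ball of radius $M$ in a reproducing kernel Hilbert space. Consistency generally requires $M$ to grow with the data. We determine how fast it may grow, for the Gaussian kernel and bounded signals in Gaussian noise. With $n$ samples from $\mathbb P$ and $m$ from $\mathbb Q$, there are two regimes. When the first sample reaches farther than the second, the estimator passes from consistency to divergence at $M=m^{\kappa}$, with $\kappa$ in closed form. When the second reaches farther, the transition jumps to $\log M=(\log n)^{3/2}$, up to a factor $\log\log n$. Both regimes occur on the standard correlated Gaussian benchmark, at thresholds that do not depend on its dimension.

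## I. Introduction

Variational estimators of KL divergence search a class of functions for the largest value of a lower bound. MINE [2] searches among neural networks. Ahuja [1] proposed KKLE, which searches a ball of radius $M$ in a reproducing kernel Hilbert space (RKHS), so that the search is convex. The consistency result in [1] fixes the ball for each target accuracy and works on a compact sample space. To obtain one estimator that converges to the divergence, the ball must grow. The uniform convergence argument of [1] loses a factor $e^{O(M)}$, so it covers only radii logarithmic in the sample size.

We find how far this can be improved for a family that contains the experiments of [1]. Let $\mathbb P$ and $\mathbb Q$ be the laws of arbitrary bounded signals in Gaussian noise, with at least one of the two noises isotropic. Let $\lambda$ be the largest noise variance of $\mathbb P$ and $\nu$ the smallest of $\mathbb Q$. Suppose $m=n^{\omega+o(1)}$ and $M\to\infty$. For the Gaussian kernel of bandwidth $\sigma$, put

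$$
\kappa=\frac{\nu\vartheta}{2\lambda}\log\frac{\vartheta+1}{\vartheta-1},\qquad \vartheta=\sqrt{1+\frac{2\lambda}{\sigma^2}}. \tag{1}
$$

We prove the following for every $\epsilon>0$, with limits in probability.

| Regime | KKLE tends to $\mathsf{KL}(\mathbb P\Vert\mathbb Q)$ if | KKLE tends to $\infty$ if |
|---|---|---|
| $\omega\nu<\lambda$ | $M\le m^{\kappa-\epsilon}$ | $M\ge m^{\kappa+\epsilon}$ |
| $\omega\nu>\lambda$ | $\log M\le(\log n)^{3/2}$ | $\log M\gg(\log n)^{3/2}\log\log n$ |

Earlier analyses give sufficient conditions. The kernel results in [3], [4] assume that the search space contains the optimal function, and the sample complexity bound in [5] is for fixed regularization. Neural and random feature estimators are treated in [6], [7]. The negative results in [8], [9] concern large divergences, whereas here the divergence is fixed and may be arbitrarily small. We know of no earlier work that locates the critical radius.

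Several of our tools come from elsewhere. The dual view of the estimator as a reweighting of the sample appears in [3], [5]. It links the problem to kernel quadrature with positive weights on random nodes, for which [10], [11] give upper bounds. Hermite expansions of the Gaussian kernel are standard in quadrature [12]. Obtaining positive weights from an $L^1$ sampling inequality follows [13]. Testing against a linear factor times a square is the classical way to locate the extreme node of a positive quadrature rule [15].

## II. Problem Formulation and Approach

Let $\mathbb P$ and $\mathbb Q$ be the convolutions of two compactly supported distributions on $\mathbb R^s$ with $N(0,\Lambda)$ and $N(0,\Sigma)$, respectively. Both matrices are positive definite, and at least one is a multiple of the identity. Let $\lambda$ be the largest eigenvalue of $\Lambda$ and $\nu$ the smallest of $\Sigma$. After a rotation,

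$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s),\qquad \lambda_1=\lambda,\qquad \Sigma_{11}=\nu .$$

Write $p,q$ for the densities of $\mathbb P,\mathbb Q$, write $p_0,q_0$ for the two noise densities, and let $r=p/q$. The gradient of $\log(p/p_0)$ is $\Lambda^{-1}$ times the conditional mean of the signal, and similarly for $q$. Hence

$$\log(p/p_0)\ \text{ and }\ \log(q/q_0)\ \text{ are Lipschitz on }\mathbb R^s. \tag{2}$$

In particular, $\log r$ is $\mathbb P$-integrable and $\mathsf{KL}:=\mathsf{KL}(\mathbb P\Vert\mathbb Q)$ is finite.

We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$, where $\log m/\log n\to\omega\in(0,\infty)$. Their empirical distributions are $\mathbb P_n$ and $\mathbb Q_m$. We write $\mathbb Pf$ for $\int f\,d\mathbb P$. Constants $C$ do not depend on $n$, and "whp" means with probability tending to one.

### A. Donsker-Varadhan Representation and KKLE

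The Donsker-Varadhan (DV) formula states that $\mathsf{KL}$ is the supremum of $\mathbb PT-\log\mathbb Qe^T$ over bounded continuous $T$. Let $\mathcal H$ be the RKHS of $k(x,y)=e^{-|x-y|^2/(2\sigma^2)}$, with $\sigma$ fixed. KKLE is

$$
\widehat{\mathsf{KL}}_M=\sup_{\|T\|_{\mathcal H}\le M}D(T),\qquad D(T)=\mathbb P_nT-\log\mathbb Q_me^T .
$$

For a probability measure $W=\sum_jw_j\delta_{Y_j}$, define

$$\operatorname{Ent}(W)=\sum_jw_j\log(mw_j),\qquad \Delta(W)=\sup_{\|T\|_{\mathcal H}\le1}|\mathbb P_nT-WT|.$$

The DV formula for the pair $W,\mathbb Q_m$ gives the upper bound

$$D(T)\le \operatorname{Ent}(W)+\|T\|_{\mathcal H}\,\Delta(W). \tag{3}$$

For lower bounds, suppose that a nonzero $f\in\mathcal H$ has $f(Y_j)\le0$ for all $j$. Taking $T=Mf/\|f\|_{\mathcal H}$ gives

$$\widehat{\mathsf{KL}}_M\ge M\,\mathbb P_nf/\|f\|_{\mathcal H}. \tag{4}$$

**Definition 1.** A sequence of radii $M=M_n$ is *safe* if there are measures $W$, depending on the data, with $\operatorname{Ent}(W)\le\mathsf{KL}+o_P(1)$ and $M\Delta(W)=o_P(1)$.

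Any sequence smaller than a safe one is also safe.

**Proposition 1.** *If $M$ is safe and $M\to\infty$, then $\widehat{\mathsf{KL}}_M\to\mathsf{KL}$ in probability.*

*Proof.* The upper bound is (3). By dominated convergence, compactly supported continuous functions suffice in the DV formula, and they are uniform limits of elements of $\mathcal H$. So for each $\epsilon>0$ some fixed $T\in\mathcal H$ has $\mathbb PT-\log\mathbb Qe^T>\mathsf{KL}-\epsilon$. This $T$ eventually lies in the ball, and the law of large numbers applies to $D(T)$. ∎

### B. A Basis for the Kernel

Let $h_j$ be the orthonormal Hermite functions on $\mathbb R$. Each is a polynomial of degree $j$ times $e^{-u^2/2}$, and $|h_j|\le1$ by Cramér's inequality. Mehler's formula [15] states that, for complex $|z|<1$,

$$
\sum_jz^jh_j(u)h_j(v)=\frac1{\sqrt{\pi(1-z^2)}}\exp\frac{4zuv-(1+z^2)(u^2+v^2)}{2(1-z^2)}. \tag{5}
$$

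Set $\vartheta_i=\sqrt{1+2\lambda_i/\sigma^2}$, $\tau_i=\operatorname{artanh}(1/\vartheta_i)$ and $b_i=\vartheta_i/\lambda_i$. For $a\in\mathbb N_0^s$, define

$$
F_a(x)=\prod_ib_i^{1/4}h_{a_i}(\sqrt{b_i}\,x_i),\qquad f_a=\frac{F_a}{p_0},\qquad V(x)=\frac12\sum_ib_i\tau_ix_i^2 .
$$

The $F_a$ are orthonormal for Lebesgue measure. We need three further facts.

*1) Expansions.* We have $b_i\tanh\tau_i=1/\lambda_i$ and $b_i/\sinh2\tau_i=1/\sigma^2$. Using (5) in each coordinate with $z=e^{-2\tau_i}$ therefore gives

$$k(x,y)=C_0\sum_ae^{-2\tau\cdot a}f_a(x)f_a(y).$$

Thus $\mathcal H$ consists of the pointwise sums $T=\sum_a\beta_af_a$ with finite norm

$$\|T\|_{\mathcal H}^2=C_0^{-1}\sum_a\beta_a^2e^{2\tau\cdot a}. \tag{6}$$

Every $T$ in the unit ball has $|\beta_a|\le Ce^{-\tau\cdot a}$. The constant function $1$ also has an expansion with this bound. Indeed, (5) with $v=0$ and $z=\sqrt{-1}\,e^{-\tau_i}$ expands $e^{-u^2\tanh(\tau_i)/2}$. At $u=\sqrt{b_i}x_i$ this is proportional to the $i$th factor of $p_0$.

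*2) Localization.* Taking $u=v$ and $z=e^{-2t}$ in (5) gives $|h_j(u)|\le C_te^{tj-u^2\tanh(t)/2}$. Given $\epsilon\in(0,1)$, choose $\eta>0$ with $\tanh(\eta\tau_i)\ge(1-\epsilon)\eta\tau_i$ for all $i$. Then

$$|F_a(x)|\le C\min\big\{1,\ e^{\eta[\tau\cdot a-(1-\epsilon)V(x)]}\big\}. \tag{7}$$

Use $\epsilon=1/2$ and split at $V(x)=4\tau\cdot a$. For every fixed $A$, we obtain

$$\sup_x|F_a(x)|e^{A|x|}+\int|F_a(x)|e^{A|x|}dx\le Ce^{C\sqrt{\tau\cdot a}}. \tag{8}$$

*3) Comparison with the tails.* The product $\vartheta_i\tau_i=\sum_{j\ge0}\vartheta_i^{-2j}/(2j+1)$ decreases in $\lambda_i$, and hence so does $b_i\tau_i$. Since $\kappa=\nu b_1\tau_1$,

$$V(x)\ge\frac\kappa2\,x^\top\Sigma^{-1}x,\qquad V(x)\ge\frac{\kappa\lambda}{2\nu}\,x^\top\Lambda^{-1}x. \tag{9}$$

### C. Analyzing Consistency When the Sample from $\mathbb P$ Reaches Farther

By (7) and (9), basis functions with $\tau\cdot a$ below $\kappa\log m$ are concentrated where both samples are dense. We can therefore match their averages exactly with a small change to the importance weights.

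**Proposition 2.** *If $\omega\nu\le\lambda$, then $m^\alpha$ is safe for every $\alpha\in(0,\kappa)$.*

*Proof.* Let $\mathcal A=\{a:\tau\cdot a\le\alpha\log m\}$. This set has $O((\log m)^s)$ elements.

*Step 1: sampling error.* Fix $A$. We claim that for some $\delta>0$ and all large $n$,

$$
\mathbb E\Big|\mathbb P_n\frac{F_a\varphi}p-\int F_a\varphi\Big|+\mathbb E\Big|\mathbb Q_m\frac{F_a\varphi}q-\int F_a\varphi\Big|\le m^{-\delta} \tag{10}
$$

for every $a\in\mathcal A$ and every nonrandom $\varphi$ with $|\varphi(x)|\le Ae^{A|x|}$.

Choose $\alpha'\in(\alpha,\kappa)$ and let $B=\{V\le\alpha'\log m\}$. By (2), (9) and $\omega\nu\le\lambda$, on $B$ we have

$$mq\ge m^{1-\alpha'/\kappa-o(1)},\qquad np\ge n^{1-\alpha'/\kappa-o(1)}.$$

Also $\int F_a^2\varphi^2\le m^{o(1)}$ by (8). So the parts of the two averages coming from $B$ have polynomially small variance.

The part outside $B$ contributes at most $2\int_{B^c}|F_a\varphi|$ to each expectation. Choose $\epsilon$ with $(1-2\epsilon)\alpha'>\alpha$. On $B^c$, (7) gives

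$$|F_a|\le Cm^{-\eta[(1-2\epsilon)\alpha'-\alpha]}e^{-\eta\epsilon V}.$$

This integral is therefore polynomially small too, which proves (10).

*Step 2: the weights.* For $a,a'\in\mathcal A$, put

$$G_{aa'}=\mathbb Q_m(F_aF_{a'}/q),\qquad \xi_a=\mathbb P_nf_a-\mathbb Q_m(rf_a).$$

Apply (10) with $\varphi=F_{a'}$ and with $\varphi=p/p_0$. By Markov's inequality and a union bound, whp every entry of $G-I$ and of $\xi$ is at most $m^{-\delta/2}$ in absolute value. Then $G$ is invertible, and $\gamma=G^{-1}\xi$ has $\|\gamma\|_1\le m^{-\delta/2+o(1)}$. Define

$$H=\frac{p_0}p\sum_{a\in\mathcal A}\gamma_aF_a,\qquad W_0=\frac1m\sum_jr(Y_j)\big(1+H(Y_j)\big)\delta_{Y_j}.$$

By (2) and (8), $\|H\|_\infty\to0$, so the weights are positive. For $a\in\mathcal A$,

$$W_0f_a=\mathbb Q_m(rf_a)+(G\gamma)_a=\mathbb P_nf_a .$$

*Step 3: the remainder.* If $T=\sum\beta_af_a$ with $|\beta_a|\le Ce^{-\tau\cdot a}$, then $|\mathbb P_nT-W_0T|\le CR$, where

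$$R=\sum_{a\notin\mathcal A}e^{-\tau\cdot a}\big(\mathbb P_n|f_a|+2\,\mathbb Q_m(r|f_a|)\big).$$

By (2) and (8), $\mathbb ER\le m^{-\alpha+o(1)}$. The bound applies to the unit ball of $\mathcal H$ and to $T=1$. Let $W$ be $W_0$ divided by its total mass. Since $|T|\le1$ on the unit ball, $\Delta(W)\le CR$.

Finally, $mw_j=(1+o_P(1))\,r(Y_j)$ uniformly in $j$. The law of large numbers for $r$, $r\log r$ and $r|\log r|$ gives $\operatorname{Ent}(W)\to\mathsf{KL}$. Every exponent below $\alpha$ is thus safe, and $\alpha<\kappa$ was arbitrary. ∎

The next proposition shows that $\kappa$ cannot be increased.

**Proposition 3.** *Suppose $\omega\nu<\lambda$ and $\alpha>\kappa$. Then whp $\widehat{\mathsf{KL}}_M\ge Mm^{-\alpha}$ for all $M>0$.*

*Proof.* Write $b=b_1$ and $L=\log m$. Choose $\epsilon>0$ with $(1+2\epsilon)\omega\nu<\lambda$ and $(1+\epsilon)(1+2\epsilon)\kappa<\alpha$. Put

$$u_0=\sqrt{2\nu(1+\epsilon)L},\quad u_1=\sqrt{2\nu(1+2\epsilon)L},\quad \mu=\frac{bu_1^2}4,\quad N=\lfloor(1+\epsilon)\mu\rfloor .$$

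By a union bound, whp every $Y_j$ has first coordinate at most $u_0$.

*Step 1: a bump at $u_1$.* Define

$$\psi(u)=\sum_{j\le N}\Big(\frac{e^{-\mu}\mu^j}{j!}\Big)^{1/2}h_j\big(\sqrt{b/2}\,u\big).$$

By the Hermite generating function, the full series equals $\pi^{-1/4}e^{-b(u-u_1)^2/4}$. The omitted coefficients decrease geometrically, and the first is exponentially small in $\mu$ by the Poisson Chernoff bound. Hence, for some $\delta\in(0,1/2)$ and large $n$,

$$\sup_u\big|\psi(u)-\pi^{-1/4}e^{-b(u-u_1)^2/4}\big|\le m^{-\delta},\qquad \sup_{u\le u_0}|\psi(u)|\le2m^{-\delta}. \tag{11}$$

Cauchy-Schwarz and (5) with $z=1/2$ give $\psi(u)^2\le2^Ne^{-bu^2/6}$. Thus

$$\psi(u)^2\le m^{-1}e^{-bu^2/12}\qquad\text{for }|u|\ge C\sqrt L. \tag{12}$$

*Step 2: the test function.* Let

$$f(x)=\frac{(x_1-u_0)\,\psi(x_1)^2\prod_{i\ge2}e^{-b_ix_i^2/2}}{p_0(x)} .$$

Then whp $f(Y_j)\le0$ for all $j$. The numerator is a linear combination of the $F_{(j,0,\dots,0)}$ with $j\le2N+1$. Its $L^2$ norm is at most $m^{o(1)}$ by (11) and (12). Therefore (6) gives

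$$\|f\|_{\mathcal H}\le e^{\tau_1(2N+1)}m^{o(1)}\le m^{(1+\epsilon)(1+2\epsilon)\kappa+o(1)}.$$

*Step 3: its empirical mean.* By (2), (11) and (12), the negative part of $f$ satisfies $\mathbb Pf_-\le m^{-2\delta+o(1)}$. So whp $\mathbb P_nf_-\le m^{-\delta}$.

Consider the cube $J=(u_1,0,\dots,0)+[0,1]^s$, and put $\zeta=(1+2\epsilon)\nu/\lambda$. On $J$, both $p$ and $p_0$ equal $m^{-\zeta+o(1)}$, and $f\ge m^{\zeta-o(1)}$ by (11). Since $\omega\zeta<1$, we have $n\mathbb P(J)\to\infty$, so whp $\mathbb P_n(J)\ge\mathbb P(J)/2$. It follows that whp

$$\mathbb P_nf\ge m^{-o(1)}-m^{-\delta}=m^{-o(1)}.$$

Now apply (4). ∎

Propositions 1–3 prove the first row of the table. Together with (3), they also give the size of the failure. If $M=m^\alpha$ with $\alpha>\kappa$, then $\widehat{\mathsf{KL}}_M=m^{\alpha-\kappa+o_P(1)}$.

### D. Analyzing Consistency When the Sample from $\mathbb Q$ Reaches Farther

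In this regime even the outermost $X_i$ have close neighbors among the $Y_j$. We match those points individually and treat the others by averaging.

Let $\Pi_N$ be the polynomials of degree at most $N$. For $f\in\Pi_N$ and a ball $B$ of radius $\varrho$, we use three classical inequalities:

$$
\sup_B|f|\le\frac{CN^{s+1}}{\operatorname{vol}B}\int_B|f|,\qquad
\sup_B|\nabla f|\le\frac{N^2}\varrho\sup_B|f|,\qquad
\sup_{B^u}|f|\le e^{N\sqrt{2u}}\sup_B|f|. \tag{13}
$$

Here $B^u$ is the concentric ball of radius $(1+u)\varrho$. The first is Nikol'skii's inequality [14, Corollary 3.2 and Theorem 4.1], and the second is due to Kellogg [16]. The third is Chebyshev's growth bound applied along diameters.

**Proposition 4.** *If $\omega\nu>\lambda$, then $\exp((\log n)^{3/2})$ is safe.*

*Proof.* Put $\ell=\log n$ and $N=\lceil5\ell^{3/2}/\log\ell\rceil$. We will construct, whp, a probability measure $W$ that agrees with $\mathbb P_n$ on $\Pi_N$ and has $\operatorname{Ent}(W)\le\mathsf{KL}+o(1)$. Both measures will be supported in $\{|x|\le C\sqrt\ell\}$.

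This suffices. If $\|T\|_{\mathcal H}\le1$, the reproducing property bounds every $j$th directional derivative of $T$ by $\sigma^{-j}\sqrt{(2j-1)!!}\le\sigma^{-j}\sqrt{2^jj!}$. Taylor's theorem then gives

$$\Delta(W)\le\frac{2(C\sqrt\ell)^{N+1}}{\sqrt{(N+1)!}}=\exp\big(-(5/4-o(1))\,\ell^{3/2}\big).$$

The construction involves only polynomials, so we may change variables linearly and assume $\Lambda=I$.

*Step 1: level sets.* Define

$$S=\{np\ge\ell^{5s+2}\},\qquad S'=\{np\ge\ell^{-s}\}.$$

Both sets lie in a ball of radius $\sqrt{2\ell}+O(1)$, on which $|\nabla\log p|\le2\sqrt\ell$. Splitting at $|x|=2\sqrt\ell$ gives $n\mathbb P(S'^c)\to0$ and $\mathbb P(S^c)\le n^{-1+o(1)}$. So whp all $X_i$ lie in $S'$ and $\mathbb P_n(S^c)\le n^{-1/2}$.

The function $\log p(x)+|x|^2/2$ is a log-Laplace transform. It is convex, and its gradient $c(x)$ is bounded by (2). Convexity gives

$$\log p(z)\ge\log p(x)+\tfrac12\big(|x-c(x)|^2-|z-c(x)|^2\big).$$

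For $x\in S'$, it follows that $S$ contains the ball centered at $c(x)$ with squared radius

$$\max\{\ell,\ |x-c(x)|^2-(12s+4)\log\ell\}.$$

The radius $\sqrt\ell$ is allowed because $p\ge n^{-1/2-o(1)}$ on that ball. For $x\in S$, the term $(12s+4)\log\ell$ can be dropped. Shrinking these balls toward their points nearest to $x$ shows that, for every $\varrho\le\sqrt\ell$:

- each $x\in S$ belongs to a ball of radius $\varrho$ contained in $S$;
- each $x\in S'$ is within $C\log\ell/\sqrt\ell$ of such a ball.

*Step 2: averaging on $S$.* Give $\Pi_N$ the norm $\|f\|_S=\mathbb P(|f|1_S)$. On a ball of radius $\ell^{-1/2}$ in $S$, the density $p$ varies by a bounded factor. So (13) gives $|f|p\le C\ell^{2s+3/2}\|f\|_S$ on $S$. If $\|f\|_S=1$, then

$$\operatorname{Var}\mathbb P_n(f1_S)\le\sup_S|f|/n\le C\ell^{-3s-1/2}.$$

By Auerbach's lemma, $\Pi_N$ has a basis of unit vectors in which every coordinate of $f$ is at most $\|f\|_S$ in absolute value. Summing over its $O(\ell^{3s/2})$ elements gives

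$$\mathbb E\sup_{\|f\|_S\le1}|(\mathbb P_n-\mathbb P)(f1_S)|\le C\ell^{-1/4}.$$

Let $U$ be the measure that equals $\mathbb P$ on $S$ and $\mathbb P_n$ outside $S$. We have shown that whp

$$|\mathbb P_nf-Uf|\le o(1)\|f\|_S\qquad\text{for all }f\in\Pi_N. \tag{14}$$

*Step 3: moving $U$ to the $Y_j$.* In the original coordinates, the unit neighborhood of $S'$ lies in $\{|x|^2\le(2+o(1))\lambda\ell\}$. Hence $mq\ge n^{\omega-\lambda/\nu-o(1)}$ there.

Fix $\delta\in(0,1)$ with $(s+1)\delta<\omega-\lambda/\nu$, and partition space into cubes of side $n^{-\delta}$. Each of the polynomially many cubes $J$ meeting $S'$ has $m\mathbb Q(J)\ge n^\delta$. By Chernoff's bound, whp $\mathbb Q_m(J)=(1+o(1))\mathbb Q(J)$ uniformly over these cubes. Define $W_0$ by dividing the mass $U(J)$ equally among the $Y_j$ in $J$.

For $x\in S'$, Step 1 supplies a nearby ball $B\subset S$ of radius $\delta\sqrt\ell/8$. On $B$ we have $p\ge n^{-\delta/2-o(1)}p(x)$. The cube containing $x$ lies in $B^u$ with $u=O(\log\ell/\ell)$, and

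$$N\sqrt{2u}=O(\ell/\sqrt{\log\ell})=o(\ell).$$

Thus (13) gives $\sup_{B^u}|\nabla f|\le n^{\delta/2+o(1)}\|f\|_S/p(x)$. The oscillation of $f$ on the cube is therefore at most $n^{-\delta/2+o(1)}\|f\|_S/p(x)$.

The expectation of $\int_{S'}p^{-1}dU$ is $\operatorname{vol}S'=O(\ell^{s/2})$. Integrating the oscillation bound shows that whp

$$|Uf-W_0f|+\big|U|f|-W_0|f|\big|\le o(1)\|f\|_S\qquad\text{for all }f\in\Pi_N.$$

Since $U|f|\ge\|f\|_S$, combining this with (14) gives

$$|\mathbb P_nf-W_0f|\le o(1)\,W_0|f|\qquad\text{for all }f\in\Pi_N.$$

By the Hahn-Banach theorem in $L^1(W_0)$, there is a function $H$ with $\|H\|_\infty=o(1)$ such that $W=(1+H)W_0$ agrees with $\mathbb P_n$ on $\Pi_N$. The weights of $W$ are nonnegative. They sum to one because $1\in\Pi_N$.

*Step 4: entropy.* The part of $W$ that comes from $\mathbb P_n|_{S^c}$ has mass at most $2n^{-1/2}$. The derivative of $w\log(mw)$ is at most $1+\log m$ on $(0,1]$, so this part adds at most $o(1)$ to the entropy.

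The remaining weight at $Y_j\in J$ is

$$w_j'=\frac{(1+H(Y_j))\,\mathbb P(J\cap S)}{m\,\mathbb Q_m(J)}.$$

By (2), $\log r$ oscillates by $o(1)$ on $J$, so $mw'_j\le(1+o(1))\inf_Jr$. Summing over cubes,

$$\operatorname{Ent}(W)\le\mathbb P(1_S\log r)+o(1)\big(1+\mathbb P|\log r|\big)=\mathsf{KL}+o(1).\qquad∎$$

At slightly larger radii, the estimator can isolate a single extreme observation.

**Proposition 5.** *For every $\omega$, if $\log M/((\log n)^{3/2}\log\log n)\to\infty$, then whp $\widehat{\mathsf{KL}}_M\ge\sqrt M$.*

*Proof.* Put $\ell=\log n$ and

$$\gamma=\min\Big\{\sqrt\ell,\ \frac{\log M}{10\,\ell^{3/2}\log\ell}\Big\}\to\infty,\qquad N=\lceil\gamma\ell^{3/2}\rceil.$$

Let $u_*>u'$ be the two largest values of $|X_{i,1}|$, and let $X_*$ attain $u_*$. Whp $u'\ge1$ and all $|X_i|\le C\sqrt\ell$.

Let $Z(u)$ be the probability that $|X_{1,1}|>u$. As in (2), the density of $|X_{1,1}|$ has logarithmic derivative at most $C(1+u)$ in absolute value. Integrating this density over $[u,u+1/(1+u)]$ gives $-(\log Z)'(u)\le C(1+u)$. The variables $-\log Z(|X_{i,1}|)$ are independent standard exponentials, so the gap between the two largest is again a standard exponential. Hence whp

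$$u_*/u'\ge1+1/(\gamma\ell).$$

Since $q$ is bounded, whp we also have $|Y_j-X_*|\ge m^{-2}$ for all $j$.

Let $\mathsf C_N$ be the Chebyshev polynomial of degree $N$, and define

$$f(x)=e^{-|x|^2/(2\sigma^2)}\,\mathsf C_N(x_1/u')^2\,\big(m^{-4}-|x-X_*|^2\big).$$

Then $f(Y_j)\le0$ for all $j$, and $f(X_i)\ge-C\ell$ whenever $X_i\ne X_*$. For small $u>0$ we have $\mathsf C_N(1+u)\ge\frac12e^{N\sqrt u}$. Thus $f(X_*)\ge n^{2\sqrt\gamma-C}$, and $\mathbb P_nf\ge1$ for large $n$.

The functions $e^{-|x|^2/(2\sigma^2)}x^a/(\sigma^{|a|}\sqrt{a!})$ are orthonormal in $\mathcal H$ [12, Section 1.2]. The polynomial factor of $f$ has degree $2N+2$, and the absolute values of its coefficients sum to at most $C\ell\,9^N$. Therefore

$$\|f\|_{\mathcal H}\le C^N\sqrt{(2N+2)!}\le e^{2N\log N}\le\sqrt M .$$

Now apply (4). ∎

Propositions 1, 4 and 5 prove the second row of the table.

### E. Convergence and Stopping

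The constraint is often replaced by a penalty or by a limit on the number of gradient steps. Both have the same thresholds, with $\sqrt t$ in the role of $M$. Let $T_t$ denote either of the following:

- the maximizer of $D(T)-\|T\|_{\mathcal H}^2/t$ over $\mathcal H$;
- the result of $t$ steps of $T\leftarrow T+\nabla D(T)$ from $T=0$, with the gradient taken in $\mathcal H$.

**Proposition 6.** *If $t\to\infty$ and $\sqrt t$ is safe, then $D(T_t)\to\mathsf{KL}$ in probability. If $\widehat{\mathsf{KL}}_{\sqrt t}\to\infty$ in probability, then so does $D(T_t)$.*

*Proof.* In both cases,

$$D(T_t)\ge D(T)-\|T\|_{\mathcal H}^2/t\quad\text{for all }T,\qquad \|T_t\|_{\mathcal H}^2\le2tD(T_t). \tag{15}$$

For the penalty, compare $T_t$ with $T$ and with $0$. For gradient ascent, $D$ is concave with a $1$-Lipschitz gradient, because $k(x,x)=1$. The first inequality is then the standard convergence bound. Each step increases $D$ by at least half its squared length, so Cauchy-Schwarz gives the second.

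The first inequality in (15) yields $D(T_t)\ge\widehat{\mathsf{KL}}_{\sqrt t}-1$. With $T$ fixed as in Proposition 1, it also yields $D(T_t)\ge\mathsf{KL}-o_P(1)$. If $\sqrt t$ is safe, the second inequality and (3) give $D(T_t)\le\mathsf{KL}+o_P(1)\big(1+\sqrt{D(T_t)}\big)$, and hence $D(T_t)\le\mathsf{KL}+o_P(1)$. ∎

## III. The Correlated Gaussian Benchmark

### A. Comparisons

The experiments in [1], [2] estimate the mutual information between two standard Gaussian vectors whose corresponding coordinates have correlation $\rho$. Here $\mathbb P$ is the joint law and $\mathbb Q$ is the product of the marginals, so $\lambda=1+|\rho|$ and $\nu=1$.

For $m=n$ and $0<|\rho|<1$, the critical radius is $n^{\kappa+o(1)}$ and the critical number of gradient steps is $n^{2\kappa+o(1)}$. This holds in every fixed dimension. The table evaluates (1) at the correlations used in [1].

| $\rho$ | $\kappa$ as $\sigma\to0$ | $\kappa$ for $\sigma=1$ | $\kappa$ for $\sigma=2$ |
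|---|---|---|---|
| 0.2 | 0.833 | 0.933 | 1.131 |
| 0.5 | 0.667 | 0.732 | 0.870 |
| 0.9 | 0.526 | 0.568 | 0.661 |

In practice the $Y_j$ are often formed by shuffling. Propositions 1–3 remain valid if $Y_j$ pairs the first half of $X_j$ with the second half of $X_{j+1}$, cyclically. Their proofs never use independence between the two samples. Each $Y_j$ depends on at most two others, so the variance bounds lose at most a factor of three and the law of large numbers still holds.

### B. Explaining the Two Thresholds

- When $\omega<1+|\rho|$, a fraction $m^{-1/(1+|\rho|)+o(1)}$ of the $X_i$ lies beyond all the $Y_j$. A function can be large there at no cost in the DV objective. Elements of $\mathcal H$ are analytic and cannot vanish on the rest of the data, which raises the exponent from $1/(1+|\rho|)$ to $\kappa$.
- When $\omega>1+|\rho|$ and the $Y_j$ are drawn independently, every polynomial radius is safe. The estimator eventually fails by isolating an extreme $X_i$. Its relative distance from the other observations is about $1/\log n$. A Chebyshev polynomial needs degree about $(\log n)^{3/2}$ to grow by a power of $n$ across such a gap.

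## IV. Conclusion

We located the radius at which KKLE stops being consistent for bounded signals in Gaussian noise. It is $m^{\kappa+o(1)}$ when $\omega\nu<\lambda$, and $\exp((\log n)^{3/2+o(1)})$ when $\omega\nu>\lambda$. Beyond it, the exact optimum of the convex problem diverges, so a more accurate solver cannot help.

The results are asymptotic, with the bandwidth and dimension fixed. In the second regime, a factor $\log\log n$ in $\log M$ remains between our bounds. On the boundary $\omega\nu=\lambda$, which includes $\mathbb P=\mathbb Q$ with $m=n$, Propositions 2 and 5 give bounds that do not match.
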